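\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\HH{\mathcal{H}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[Powers of Negative Definite Functions]{Sharp Probabilistic Inequalities for\\ Powers of Negative Definite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\psi:\R^n\to\R$ be a continuous negative definite function and let $q\ge1$. We show that i.i.d.\ random vectors $X,Y$ satisfy
\[
   \E\,\psi(X-Y)^q\le 2^{q-1}\,\E\,\psi(X+Y)^q .
\]
The case $q=1$ is a theorem of Lifshits, Schilling and Tyurin. For the Euclidean norm and $\alpha>2$ we obtain
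\[
   \E\|X-Y\|_2^\alpha\le 2^{\alpha/2-1}\,\E\|X+Y\|_2^\alpha ;
\]
this constant is optimal, and we find all extremal laws. Both estimates follow from an inequality for independent vectors with different laws. In the Euclidean case it describes the closure of the set of all possible values of the three moments involved. We also answer a question of the same authors: a continuous even function of subexponential growth that vanishes at the origin and satisfies the inequality with $q=1$ is negative definite, and this fails if exponential growth is allowed.
\end{abstract}

\maketitle

\section{Introduction}

Let $X,Y$ be i.i.d.\ random vectors in $\R^n$. Buja, Logan, Reeds and Shepp \cite{BLRS} found that
\begin{equation}\label{e:blrs}
   \E\|X-Y\|_2^\alpha\le\E\|X+Y\|_2^\alpha,\qquad 0<\alpha\le2 .
\end{equation}
Lifshits, Schilling and Tyurin \cite[Theorem 2.1]{LST} extended this to
\begin{equation}\label{e:lst}
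   \E\,\psi(X-Y)\le\E\,\psi(X+Y)
\end{equation}
for all real-valued continuous negative definite functions $\psi$. Their theorem also covers $\psi^q$ for $0<q\le1$, because these powers are again negative definite. It does not cover higher powers: \eqref{e:blrs} is false for every $\alpha\in(2,\infty)$, see \cite[Section 5]{LST}. What is, then, the smallest constant $c_q$ such that
\begin{equation}\label{e:question}
   \E\,\psi(X-Y)^q\le c_q\,\E\,\psi(X+Y)^q
\end{equation}
for all such $\psi$ and all laws? And what remains true if $X$ and $Y$ are independent but have different laws?

For the second question we take independent copies $X',Y'$ of $X,Y$ and compare
\begin{equation}\label{e:ABC}
   A=\E\,\psi(X-X')^q,\qquad B=\E\,\psi(Y-Y')^q,\qquad C=\E\,\psi(X+Y)^q .
\end{equation}
If $q=1$, the classical energy inequality, applied to $X$ and $-Y$, states that $A+B\le2C$; see e.g.\ \cite{SR}. For $q>1$ the closest result known to us is due to Naor and Oleszkiewicz \cite[Theorem 1.2]{NO}. Its Hilbert space case, combined with Schoenberg's embedding \cite{Sch}, gives
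\begin{equation}\label{e:NO}
   A+B\le 2^{2q-1}\,C .
\end{equation}
The constant in \eqref{e:NO} is optimal, and it yields $c_q\le4^{q-1}$. In related work, Li and Madiman \cite{LM} derive moment comparisons in normed spaces from small ball estimates, and Pinelis \cite[Corollary 4.5]{Pin} shows that the energy inequality in Hilbert space is reversed for exponents $\alpha\in[2,4]$ when the two laws have the same mean.

We prove that $c_q=2^{q-1}$ for all $q\ge1$, the square root of the bound just mentioned. More generally, with $\kappa=2^{q-1}$, we prove that
\begin{equation}\label{e:main}
   \min_{1/\kappa\le t\le\kappa}\Big(tA+\frac Bt\Big)\le2\kappa\,C
\end{equation}
whenever $C<\infty$. This contains \eqref{e:lst}, the energy inequality and \eqref{e:NO}. It also gives the product estimate $AB\le4^{q-1}C^2$.

Section~\ref{s:main} contains the proof of \eqref{e:main}. In Section~\ref{s:extremal} we show that every non-negative triple satisfying \eqref{e:main} is a limit of triples \eqref{e:ABC}, already for $\psi(\xi)=\xi^2$ on the line. There we also determine the cases of equality for i.i.d.\ vectors and the Euclidean norm. Sections~\ref{s:converse} and~\ref{s:counter} answer the question of \cite[Remark 2.4]{LST}, whether \eqref{e:lst} forces a continuous even function with $\psi(0)=0$ to be negative definite. The answer is yes for functions of subexponential growth, and no in general.

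\section{Main result}\label{s:main}

An even function $\psi:\R^n\to\R$ with $\psi(0)\ge0$ is \emph{negative definite} if
\[
   \sum_{i,j}\lambda_i\lambda_j\,\psi(\xi_i-\xi_j)\le0
\]
for all finite families of points $\xi_i$ and real numbers $\lambda_i$ with $\sum_i\lambda_i=0$. The continuous functions of this kind are those with a L\'evy--Khintchine representation
\begin{equation}\label{e:LK}
   \psi(\xi)=a+\tfrac12\langle Q\xi,\xi\rangle+\int_{\R^n\setminus\{0\}}\big(1-\cos\langle\xi,u\rangle\big)\,\nu(du),
\end{equation}
where $a\ge0$, the matrix $Q$ is symmetric and positive semidefinite, and the measure $\nu$ integrates $\min\{\|u\|_2^2,1\}$; cf.\ \cite{LST}. In particular, they are non-negative and grow at most quadratically. Throughout, $q\ge1$ and $\kappa=2^{q-1}$.

\begin{theorem}\label{t:main}
Let $\psi$ be a real-valued continuous negative definite function on $\R^n$, let $X,Y$ be independent random vectors in $\R^n$, and define $A,B,C$ by \eqref{e:ABC}. If $C<\infty$, then $A,B<\infty$ and \eqref{e:main} holds; in particular,
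\begin{equation}\label{e:product}
   \E\,\psi(X-X')^q\cdot\E\,\psi(Y-Y')^q\le4^{q-1}\big(\E\,\psi(X+Y)^q\big)^2 .
\end{equation}
Consequently, all i.i.d.\ random vectors $X,Y$ satisfy
\begin{equation}\label{e:iid}
   \E\,\psi(X-Y)^q\le2^{q-1}\,\E\,\psi(X+Y)^q .
\end{equation}
\end{theorem}

Inequality \eqref{e:main} is symmetric in $A$ and $B$. For $A\ge B$ it reads
\begin{equation}\label{e:explicit}
   C\ge
   \begin{cases}
      \kappa^{-1}\sqrt{AB}, & \text{if } B\le A\le\kappa^2B,\\[2pt]
      \tfrac12\big(\kappa^{-2}A+B\big), & \text{if } A\ge\kappa^2B .
   \end{cases}
\end{equation}

The proof takes place in a real separable Hilbert space $(\HH,\|\cdot\|)$ and uses the weight
\[
   w(x)=(1+\|x\|^2)^{q-1},\qquad x\in\HH .
\]
For a random vector $U$ in $\HH$ with $\E\|U\|^{2q}<\infty$ put
\[
   m_0(U)=\E\,w(U),\qquad m_1(U)=\E\big[w(U)\|U\|^2\big].
\]
Note that
\begin{equation}\label{e:m}
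   m_0(U)\ge1,\qquad m_0(U)+m_1(U)=\E(1+\|U\|^2)^q .
\end{equation}
The first lemma will bound $A$ and $B$ from above.

\begin{lemma}\label{l:upper}
If $U,U'$ are i.i.d.\ in $\HH$ and $\E\|U\|^{2q}<\infty$, then
\[
   \E\|U-U'\|^{2q}\le2\,m_0(U)\,m_1(U).
\]
If $q>1$ and equality holds, the support of $U$ has at most two points.
\end{lemma}

\begin{proof}
For $x,y\in\HH$ we have
\[
   (1+\|x\|^2)(1+\|y\|^2)-\|x-y\|^2
   =(1-\|x\|\|y\|)^2+2\big(\|x\|\|y\|+\langle x,y\rangle\big).
\]
The right-hand side is non-negative, and it vanishes only if $x\ne0$ and $y=-x/\|x\|^2$. Hence
\begin{equation}\label{e:pointwise}
   \|x-y\|^{2q}\le w(x)w(y)\|x-y\|^2 .
\end{equation}
Expanding the square and using independence, we get
\[
   \E\|U-U'\|^{2q}\le2\,m_0(U)\,m_1(U)-2\,\big\|\E[w(U)U]\big\|^2 .
\]
If equality holds in the lemma, then by continuity \eqref{e:pointwise} is an equality for all $x,y$ in the support of $U$. For $q>1$ this means that $y=x$ or $y=-x/\|x\|^2$.
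\end{proof}

To bound $C$ from below we have to choose the origin and the unit of length properly. Call $U$ \emph{balanced} if $\E\|U\|^{2q}<\infty$ and
\[
   \E[w(U)U]=0,\qquad m_0(U)=m_1(U).
\]
These conditions say that the law of $U$, weighted by $(1+\|x\|^2)^q$ and projected stereographically onto a sphere, has its barycentre at the centre of the sphere. The next lemma is thus a weighted variant of the conformal centring of Hersch \cite{Her} and of Douady and Earle \cite{DE}.

\begin{lemma}\label{l:centre}
If $\E\|U\|^{2q}<\infty$ and $U$ is not a.s.\ constant, then $(U-z)/s$ is balanced for some $z\in\HH$ and $s>0$.
\end{lemma}

\begin{proof}
Consider
\[
   G(z,s)=\E\Big(s+\frac{\|U-z\|^2}{s}\Big)^q,\qquad z\in\HH,\ s>0 .
\]
This function is convex, since $(z,s)\mapsto\|x-z\|^2/s$ is convex. The integrand and its first derivatives are bounded, locally in $(z,s)$, by a multiple of $(1+\|U\|)^{2q}$. So $G$ is continuous and may be differentiated under the expectation. By Jensen's inequality,
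\[
   G(z,s)^{1/q}\ge s+\frac{\sigma^2+\|z-\E U\|^2}{s},\qquad \sigma^2:=\E\|U-\E U\|^2>0 .
\]
Therefore the sublevel sets of $G$ are bounded and stay away from $s=0$. They are closed and convex in $\HH\times\R$, hence weakly compact, and so $G$ attains its minimum at some point $(z,s)$. With $\widetilde U=(U-z)/s$, the partial derivatives at this point are
\[
   -2q\,s^{q-1}\,\E\big[w(\widetilde U)\widetilde U\big]
   \qquad\text{and}\qquad
   q\,s^{q-1}\big(m_0(\widetilde U)-m_1(\widetilde U)\big),
\]
and both must vanish.
\end{proof}

\begin{lemma}\label{l:lower}
Let $U$ be balanced and $m=m_0(U)$. Then $m\le\kappa$ and
\begin{equation}\label{e:lower}
   m\,(1+\|y\|^2)^q\le\kappa\,\E\|U-y\|^{2q},\qquad y\in\HH .
\end{equation}
\end{lemma}

\begin{proof}
We use that $U$ is balanced, then H\"older's inequality and \eqref{e:m}:
\[
   m\,(1+\|y\|^2)=\E\big[w(U)\|U-y\|^2\big]
   \le(2m)^{1-1/q}\big(\E\|U-y\|^{2q}\big)^{1/q}.
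\]
The $q$-th power of this estimate is \eqref{e:lower}. Dividing \eqref{e:lower} by $\|y\|^{2q}$ and letting $\|y\|\to\infty$ gives $m\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Step 1: Hilbert space.} Let $U,V$ be independent random vectors in $\HH$ with independent copies $U',V'$. We first prove \eqref{e:main} for
\[
   A=\E\|U-U'\|^{2q},\qquad B=\E\|V-V'\|^{2q},\qquad C=\E\|U-V\|^{2q}<\infty .
\]
By Fubini's theorem, $\E\|U-y\|^{2q}<\infty$ for some $y$. Thus $\E\|U\|^{2q}<\infty$, the same holds for $V$, and $A,B$ are finite. Put
\[
   I=\{t>0:\ tA+B/t\le2\kappa C\}.
\]
By convexity $I$ is an interval. We must show that it meets $[1/\kappa,\kappa]$. This is clear if $A=B=0$, so by symmetry we may assume $A>0$.

The set $I$ does not change if the same map $x\mapsto(x-z)/s$ is applied to $U$ and $V$. By Lemma~\ref{l:centre} we may therefore take $U$ balanced. Write $m=m_0(U)$. Lemma~\ref{l:upper}, and \eqref{e:lower} integrated against the law of $V$, give
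\[
   A\le2m^2,\qquad B\le2\,m_0(V)\,m_1(V),\qquad m\big(m_0(V)+m_1(V)\big)\le\kappa C .
\]
For $t_1=m_0(V)/m$ it follows that
\begin{equation}\label{e:chain}
   t_1A+\frac B{t_1}\le2m\,m_0(V)+2m\,m_1(V)\le2\kappa C .
\end{equation}
So $t_1\in I$. Moreover $t_1\ge1/\kappa$, because $m_0(V)\ge1$ and $m\le\kappa$.

If $B=0$, this implies $1/\kappa\in I$. If $B>0$, we repeat the argument with $U$ and $V$ interchanged and obtain $t_2\in I$ with $1/t_2\ge1/\kappa$. An interval containing a point $t_1\ge1/\kappa$ and a point $t_2\le\kappa$ meets $[1/\kappa,\kappa]$.

\emph{Step 2: negative definite functions.} We use Schoenberg's embedding in explicit form. Regard $\HH=\R^n\oplus L^2(\nu;\mathbb C)$ as a real Hilbert space and set
\[
   \Phi(\xi)=2^{-1/2}\big(Q^{1/2}\xi,\ e^{i\langle\xi,\cdot\rangle}-1\big).
\]
By \eqref{e:LK}, $\|\Phi(\xi)-\Phi(\eta)\|^2=\psi(\xi-\eta)-a$; in particular, $\Phi$ is continuous. If $a=0$, Step~1 with $U=\Phi(X)$ and $V=\Phi(-Y)$ proves \eqref{e:main}.

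If $a>0$, let $e,f$ be uniformly distributed on an orthonormal basis of $\R^k$, $k\ge2$, with $e,f,X,Y$ independent. Apply Step~1 in $\HH\oplus\R^k$ to
\[
   U=\big(\Phi(X),\sqrt{a/2}\;e\big),\qquad V=\big(\Phi(-Y),\sqrt{a/2}\;f\big).
\]
Now $\|U-V\|^2=\psi(X+Y)-a\mathbf 1_{\{e=f\}}$, and similarly for the other two differences. Each of the three moments thus lies between $1-1/k$ and $1$ times its counterpart in \eqref{e:ABC}. Hence $A,B<\infty$, and \eqref{e:main} follows as $k\to\infty$.

Finally, $tA+B/t\ge2\sqrt{AB}$ gives \eqref{e:product}. For i.i.d.\ vectors $A=B=\E\,\psi(X-Y)^q$, which gives \eqref{e:iid}; if $C=\infty$, then \eqref{e:iid} is trivial.
\end{proof}

\begin{remark}
The inequality for several summands in \cite[Remark 2.2]{LST} extends as well. Let $X_1,\dots,X_{2k}$ be i.i.d.\ and let $\eps_j=\pm1$ be constants with $\sum_j\eps_j=0$. Grouping the summands by sign and applying \eqref{e:iid}, we get
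\[
   \E\,\psi\Big(\sum_{j=1}^{2k}\eps_jX_j\Big)^q\le2^{q-1}\,\E\,\psi\Big(\sum_{j=1}^{2k}X_j\Big)^q .
\]
The constant is attained for every $k$ and $q$. Indeed, take $\psi(\xi)=1-\cos\xi$ and $X_j$ uniform on $\{\frac\pi{4k},\frac\pi{4k}+\pi\}$. Then $\psi(\sum_jX_j)=1$, while $\psi(\sum_j\eps_jX_j)$ is uniform on $\{0,2\}$.
\end{remark}

The choice $\psi(\xi)=\|\xi\|_2^2$, $q=\alpha/2$ continues \eqref{e:blrs} beyond $\alpha=2$.

\begin{corollary}\label{c:euclid}
For $\alpha\ge2$ and i.i.d.\ random vectors $X,Y$ in $\R^n$,
\begin{equation}\label{e:euclid}
   \E\|X-Y\|_2^\alpha\le2^{\alpha/2-1}\,\E\|X+Y\|_2^\alpha .
\end{equation}
\end{corollary}

\section{Extremal distributions}\label{s:extremal}

Two-point laws on the line suffice to show that Theorem~\ref{t:main} is sharp. Put
\[
   D(\varphi)=|\cos\varphi|^{2q}+|\sin\varphi|^{2q},
\]
so that $D(0)=1$ and $D(\pi/4)=1/\kappa$. For $0<|\varphi|<\pi/2$ let $Z_\varphi$ have the law
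\[
   \P(Z_\varphi=\tan\varphi)=\frac{|\cos\varphi|^{2q}}{D(\varphi)},\qquad
   \P(Z_\varphi=-\cot\varphi)=\frac{|\sin\varphi|^{2q}}{D(\varphi)} .
\]
Then $-Z_\varphi$ has the law of $Z_{-\varphi}$. We have $-\cot\varphi=\tan(\varphi+\pi/2)$ and $(\tan\varphi-\tan\chi)\cos\varphi\cos\chi=\sin(\varphi-\chi)$. Summing over the four pairs of values, we find for independent $Z_\varphi,Z'_\chi$ that
\begin{equation}\label{e:D}
   \E|Z_\varphi\pm Z'_\chi|^{2q}=\frac{2D(\varphi\pm\chi)}{D(\varphi)D(\chi)} .
\end{equation}

\begin{theorem}\label{t:region}
Let $q\ge1$ and $\psi(\xi)=\xi^2$ on $\R$. The triples $(A,B,C)$ arising in \eqref{e:ABC} from independent variables $X,Y$ with at most two values each are dense in the set of all $(A,B,C)\in[0,\infty)^3$ satisfying \eqref{e:main}.
\end{theorem}

\begin{proof}
Let $T$ be the closure of the set of these triples. It is invariant under multiplication by positive numbers and under interchanging $A$ and $B$. Adding a constant to $Y$ leaves $A$ and $B$ fixed, while $C$ depends continuously on this constant and tends to infinity with it. So $(A,B,C)\in T$ and $C'>C$ imply $(A,B,C')\in T$. It remains to show that $T$ contains the triples with $A\ge B>0$ for which \eqref{e:explicit} is an equality.

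First take $X=Z_\varphi$ and $Y=Z'_\chi$ with $\pi/8\le\varphi<\pi/4$ and $\chi=\pi/4-\varphi$. By \eqref{e:D},
\begin{equation}\label{e:family}
   A=\frac2{D(\varphi)^2},\qquad B=\frac2{D(\chi)^2},\qquad
   C=\frac2{\kappa D(\varphi)D(\chi)}=\frac{\sqrt{AB}}\kappa .
\end{equation}
The ratio $A/B$ is continuous in $\varphi$, equals $1$ at $\varphi=\pi/8$, and tends to $\kappa^2$ as $\varphi\to\pi/4$. This covers the first case of \eqref{e:explicit}.

Next fix $0<\beta\le1$ and let $M>1$. Let $X=\pm1$ with equal probabilities. Let $Y=M$ with probability $\beta M^{-2q}$, and $Y=0$ otherwise. As $M\to\infty$,
\[
   (A,B,C)\to(2\kappa^2,\ 2\beta,\ 1+\beta).
\]
The limit satisfies $C=\frac12(\kappa^{-2}A+B)$ and $A/B=\kappa^2/\beta$. This covers the second case.
\end{proof}

For identically distributed vectors the extremal law is essentially unique. It is that of $Z_{\pi/8}$, which takes the values $\sqrt2-1$ and $-(\sqrt2+1)$ with probabilities in the ratio $(\sqrt2+1)^{2q}:1$.

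\begin{theorem}\label{t:equality}
Let $\alpha=2q>2$ and let $X,Y$ be i.i.d.\ in $\R^n$ with $\E\|X\|_2^\alpha<\infty$. Equality holds in \eqref{e:euclid} if and only if $X$ has the law of $Z_{\pi/8}\,v$ for some $v\in\R^n$.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{e:family} with $\varphi=\chi=\pi/8$. Conversely, suppose that $A=B=\kappa C$. If $X$ is a.s.\ constant, then $C=0$ and $X=0$. Otherwise we follow Step~1 of the proof of Theorem~\ref{t:main} with $U=X$ and $V=-Y$. The left-hand side of \eqref{e:chain} is at least $2\sqrt{AB}=2\kappa C$, so \eqref{e:chain} consists of equalities. In particular, $A=2m^2$ for the balanced version of $U$. By Lemma~\ref{l:upper}, $X$ takes exactly two values $x\ne y$, say with probabilities $p,p'>0$ and with $\|x\|_2\le\|y\|_2$.

The arithmetic--geometric mean inequality, convexity of $r\mapsto r^q$ and the Cauchy--Schwarz inequality give, in this order,
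\begin{align*}
   \kappa C&=\kappa\big(p^2\|2x\|_2^{2q}+p'^2\|2y\|_2^{2q}+2pp'\|x+y\|_2^{2q}\big)\\
   &\ge2pp'\,\kappa\big((4\|x\|_2\|y\|_2)^q+\|x+y\|_2^{2q}\big)\\
   &\ge2pp'\big(4\|x\|_2\|y\|_2+\|x+y\|_2^2\big)^q\\
   &\ge2pp'\|x-y\|_2^{2q}=A .
\end{align*}
Since $q>1$, equality in the three steps means that
\[
   p\|x\|_2^q=p'\|y\|_2^q,\qquad 4\|x\|_2\|y\|_2=\|x+y\|_2^2,\qquad \langle x,y\rangle=-\|x\|_2\|y\|_2 .
\]
By the first condition $x,y\ne0$, and by the third $y=-\rho x$ with $\rho\ge1$. The second becomes $4\rho=(\rho-1)^2$, so $\rho=(\sqrt2+1)^2$. Finally $p/p'=\rho^q$, and we can take $v=(\sqrt2+1)x$.
\end{proof}

\begin{remark}
Sharpness is not confined to quadratic $\psi$. Suppose that $\psi(0)=0$ and that, for some $v\in\R^n$, the ratio $\psi(rv)/r^2$ has a limit $c\in(0,\infty)$ as $r\downarrow0$ or as $r\to\infty$. An example is $\log(1+\|\xi\|_2^2)$. If $X,Y$ are real and take finitely many values, the triple \eqref{e:ABC} of $rXv,rYv$, divided by $(cr^2)^q$, converges to the triple of $X,Y$ for the function $\xi^2$. Hence the constants in \eqref{e:product} and \eqref{e:iid} are optimal for each such $\psi$. For other $\psi$ a smaller constant may suffice, as \eqref{e:blrs} shows for $\psi(\xi)=\|\xi\|_2$ and $q=2$.
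\end{remark}

\section{A converse}\label{s:converse}

Theorem~\ref{t:main} goes beyond negative definite functions at the price of a constant larger than one. We now show that, under a growth condition, such a price always has to be paid.

\begin{theorem}\label{t:converse}
Let $\psi:\R^n\to\R$ be continuous and even, with $\psi(0)=0$ and
\begin{equation}\label{e:growth}
   \sup_{\xi\in\R^n}|\psi(\xi)|\,e^{-\eps\|\xi\|_2}<\infty\qquad\text{for every }\eps>0 .
\end{equation}
If \eqref{e:lst} holds for all i.i.d.\ vectors $X,Y$ with finitely many values, then $\psi$ is negative definite.
\end{theorem}

On the line, positive definite kernels of the form $\psi(\xi+\eta)\pm\psi(\xi-\eta)$ belong to the classical theory of integral representations of M.~G.~Krein and Berezanskii \cite{Ber}. The proof below works in every dimension and needs no such representation. Its first step is a standard device from the theory of exponentially bounded positive definite functions on semigroups, cf.\ \cite[Chapter 4]{BCR}.

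\begin{proof}
All measures in this proof are real, signed and finitely supported. We write convolution as a product, with unit $1=\delta_0$, and denote by $\check\mu$ the image of $\mu$ under $\xi\mapsto-\xi$. A measure is even if $\check\mu=\mu$ and odd if $\check\mu=-\mu$. The symmetric bilinear form
\[
   [\mu,\rho]=-\iint\psi(\xi-\eta)\,\mu(d\xi)\,\rho(d\eta)
\]
satisfies $[\lambda\mu,\rho]=[\mu,\check\lambda\rho]$ and $[\check\mu,\check\rho]=[\mu,\rho]$. We have to show that $[\mu,\mu]\ge0$ whenever $\mu$ has total mass zero. By the last identity even and odd measures are orthogonal, so we can treat them separately.

Every odd measure is a multiple of $P-\check P$ for a probability measure $P$. If $X,Y$ are i.i.d.\ with law $P$, then
\[
   [P-\check P,P-\check P]=2\,\E\,\psi(X+Y)-2\,\E\,\psi(X-Y)\ge0 .
\]
So the form is positive semidefinite on odd measures. Let $\HH_-$ be the Hilbert space obtained from them by factoring out null vectors and completing. For $h\in\R^n$ put
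\[
   c_h=\tfrac12(\delta_h+\delta_{-h}),\qquad s_h=\tfrac12(\delta_h-\delta_{-h}),
\]
so that $s_h^2=c_h^2-1=\frac14(\delta_{2h}+\delta_{-2h}-2\delta_0)$.

\emph{Step 1: multiplication by $c_h$ is a self-adjoint contraction of $\HH_-$.} Let $\mu$ be odd and $a_k=[c_h^k\mu,c_h^k\mu]$. For $k\ge1$ we have $a_k=[c_h^{k-1}\mu,c_h^{k+1}\mu]$, so $a_k^2\le a_{k-1}a_{k+1}$ by the Cauchy--Schwarz inequality. If $a_1>a_0$, it follows that $a_0>0$ and $a_k\ge a_0(a_1/a_0)^k$. But the measures $c_h^k\mu$ have bounded total variation and are supported in balls of radius $O(k)$. By \eqref{e:growth}, $a_k=O(e^{\eps k})$ for every $\eps>0$, a contradiction. Thus $a_1\le a_0$. Self-adjointness follows from $\check c_h=c_h$.

\emph{Step 2: even measures.} If $\rho$ is even, then $s_h\rho$ is odd, and therefore
\begin{equation}\label{e:monotone}
   0\le[s_h\rho,s_h\rho]=-[\rho,s_h^2\rho]=[\rho,\rho]-[c_h\rho,c_h\rho].
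\end{equation}
An even measure of total mass zero can be written as $\mu=\sum_{j=1}^N\beta_js_{h_j}^2$. Put $\lambda=c_{h_1}\cdots c_{h_N}$. Repeated use of \eqref{e:monotone} gives, for every $k\ge1$,
\[
   [\mu,\mu]\ge[\lambda^k\mu,\lambda^k\mu]
   =\sum_{i,j=1}^N\beta_i\beta_j\,\big[\lambda^{2k}(1-c_{h_i}^2)\,s_{h_j},\,s_{h_j}\big].
\]
By Step~1 and the spectral theorem, multiplication by $\lambda^{2k}(1-c_{h_i}^2)$ has norm at most $\max_{0\le r\le1}r^k(1-r)\le1/(k+1)$ on $\HH_-$. Letting $k\to\infty$, we obtain $[\mu,\mu]\ge0$.
\end{proof}

\section{A counterexample}\label{s:counter}

In Theorem~\ref{t:converse} it is not enough to assume \eqref{e:growth} for one value of $\eps$, however small. The hyperbolic functions that occur in Krein's representations suggest the example
\[
   \psi(\xi)=\cosh\langle v,\xi\rangle-1,\qquad\|v\|_2=\eps>0 .
\]
This function is continuous and even, vanishes at the origin, and is bounded by $e^{\eps\|\xi\|_2}$. For i.i.d.\ vectors $X,Y$ put $b_\pm=\E\,e^{\pm\langle v,X\rangle}\in(0,\infty]$. Then
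\[
   \E\,\psi(X-Y)=b_+b_--1\le\tfrac12\big(b_+^2+b_-^2\big)-1=\E\,\psi(X+Y),
\]
so \eqref{e:lst} holds for every law. However, $\psi$ grows faster than quadratically, and so it is not negative definite.

\end{document}
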